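# Optimal Gaussian noise for information propagation through saturating neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Which pattern of variability in one layer of neurons lets the most information reach the next? Zylberberg, Pouget, Latham and Shea-Brown answered this question for linear gain functions and left the nonlinear optimum open. We find it asymptotically, at a fixed stimulus, for Gaussian input noise and weights of full row rank. The $n$ output neurons have monotone gains that run from 0 to 1 and saturate within a bounded range of the stimulus. With independent output noise of variance $\sigma_\eta^2>0$, the best input covariance loses a fraction $(8/\pi+o(1))\sigma_\eta^2\log^2 n/n$ of the linear Fisher information, whatever the shapes of the gains. Every covariance that attains this limit has asymptotically discrete single-cell signal-to-noise ratios, in the proportions $1:3:5:\cdots$. For step gains without output noise, the optimal loss is of order $\log n/n$. In both settings, differential correlations lose a fraction that stays bounded away from zero.

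## Author Summary

A saturated neuron cannot report further changes in its input. Noise can move it out of saturation, but noise also obscures the signal. We find the best compromise that correlated Gaussian noise can offer a large population with a limited operating range and a linear readout. Nearly all the information can be transmitted, but the loss exceeds that of a linear circuit by a logarithmic factor that no choice of correlations removes.

## 1 Introduction

Two populations that encode equal amounts of information need not pass equal amounts downstream. Zylberberg et al. [1] made this precise by maximizing the output information of a feedforward layer over its input covariance, with the input information fixed. For linear gains they found a family of optima that includes differential correlations [2]. For nonlinear gains they asked only when differential correlations remain optimal. They argued that well-chosen thresholds should suffice, and noted that stochastic resonance could cause exceptions. That leaves open how much information the best covariance transmits, and what it looks like.

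The closest other work concerns suprathreshold stochastic resonance, in which noise improves transmission through an array of threshold units [3, 4]. Negative correlations strengthen the effect [5], as does optimal weighting of groups of saturating sensors [6]. Numerically optimized thresholds are known to form clusters [7]. These studies use particular families of noise. To our knowledge, none gives a limit that holds for every covariance.

Here we prove such limits and construct covariances that attain them. As a by-product, we find the sharp size dependence of a matrix inequality studied in semidefinite optimization [8, 9].

## 2 Results

### 2.1 Problem formulation: information loss at a saturating layer

Following [1], the two layers respond to a scalar stimulus $s$ according to

$$\mathbf x=\mathbf f(s)+\boldsymbol\xi,\qquad y_i=g_i\big((\mathbf W\mathbf x)_i\big)+\eta_i,\quad i=1,\dots,n. \tag{1}$$

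The noise $\boldsymbol\xi$ is centered Gaussian, with a possibly singular covariance $\boldsymbol\Sigma_\xi$. The $\eta_i$ are centered, have variance $\sigma_\eta^2$, and are independent of each other and of $\boldsymbol\xi$. Each $g_i$ is nondecreasing, with limits 0 and 1. We write $\mathbf h=\mathbf W\mathbf f$, and assume that all $h_i'(s)\ne0$ and that $\mathbf W$ has rank $n$.

The linear Fisher information of a layer, $I_x$ or $I_y$, is the largest ratio of squared mean slope to variance among its linear readouts. As in [1], slopes are computed with $\boldsymbol\Sigma_\xi$ held fixed. We fix $s$ and $0<I_x<\infty$, and study the fractional loss

$$\ell=1-I_y/I_x,\qquad \ell^*=\inf_{\boldsymbol\Sigma_\xi}\ell, \tag{2}$$

where the infimum is over all covariances with input information $I_x$. Differential correlations are the choice $\boldsymbol\Sigma_\xi=\mathbf f'\mathbf f'^{\,T}/I_x$.

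The natural unit for the stimulus is $I_x^{-1/2}$, so we define

$$G_i(z)=g_i\big(h_i+h_i'z/\sqrt{I_x}\big). \tag{3}$$

A population has **range $T$** if every $G_i$ is constant on $z<-T$ and on $z>T$. For step gains with thresholds $\theta_i$, this means that the rescaled thresholds $t_i=\sqrt{I_x}(\theta_i-h_i)/h_i'$ lie in $[-T,T]$. Limits are taken as $n\to\infty$ along arbitrary sequences of populations, and logarithms are natural.

### 2.2 Differential and independent noise can both propagate poorly

Consider identical step neurons sitting at threshold, with $\mathbf W=\mathbf I$ and no output noise. Mixing independent noise with differential correlations gives every pair of inputs the same correlation $\rho\in[0,1]$. The outputs then have pairwise covariance $(2\pi)^{-1}\arcsin\rho$, so

$$\frac{I_x}{I_y}=\frac{\pi/2+(n-1)\arcsin\rho}{1+(n-1)\rho}. \tag{4}$$

Both extremes lose $1-2/\pi\approx36\%$ of the information. The best mixture, with $\rho$ of order $n^{-1/3}$, loses a fraction of order $n^{-2/3}$.

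Differential correlations lose a nonvanishing fraction at every fixed range (Methods, Sec. 4.1). By comparison, the optimal loss of a noisy linear layer with slopes of order one is of order $1/n$ [1]. How close to this can a saturating layer come?

### 2.3 The smallest loss that any covariance can achieve

**Result 1.** *Fix $\sigma_\eta>0$. For populations of range $T=o(\sqrt{\log n})$,*

$$\ell^*=(1+o(1))\,\frac{8\sigma_\eta^2}{\pi}\,\frac{\log^2n}{n}. \tag{5}$$

*If only $T\le\kappa\sqrt{2\log n}$ for a fixed $\kappa<1$, then $\ell^*$ is at least $(1-\kappa)^3$ times the right-hand side.*

The gains may differ from cell to cell, and neither they nor the tuning curves affect the constant. The lower bounds hold for any $\mathbf W$, and with Gaussian noise added before the nonlinearity. The lower bound in Eq. (5) also holds for logistic gains with bounded rescaled centers and widths (Sec. 4.4).

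To see where the logarithm comes from, note that Gaussian noise smooths each gain into a sigmoid. The readout must combine these sigmoids into a function that is linear to within about $n^{-1/2}$. Such combinations are analytic. We show that this accuracy forces them to remain roughly linear out to a distance of order $\log n$, far beyond the values the input normally takes. The absolute readout weights must therefore sum to order $\log n$, and they amplify the output noise.

### 2.4 Optimal noise comes in discrete amplitudes

Let $I_i=h_i'^2/\mathrm{Var}[(\mathbf W\mathbf x)_i]$ be the information in the input to cell $i$ alone.

**Result 2.** *Fix $\sigma_\eta>0$ and let $T=o(\sqrt{\log n})$. For any sequence of covariances whose loss satisfies Eq. (5), the distribution across cells of $\sqrt{I_i/I_x}\,\log n$ converges weakly to the distribution with*

$$\text{mass }\ p_j=\frac{8}{\pi^2(2j+1)^2}\quad\text{at}\quad\frac{(2j+1)\pi^2}{4},\qquad j=0,1,2,\dots \tag{6}$$

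Thus even identical neurons must split into classes. About 81% receive the noisiest input, 9% receive one third of that noise amplitude, 3% receive one fifth, and so on. In our construction, successive classes are read out with opposite signs, so that the curvatures of their sigmoids cancel.

### 2.5 Spike generation without output noise

For step gains and $\sigma_\eta=0$, Eq. (1) is the dichotomized Gaussian model simulated in [1]. Large readout weights now carry no direct penalty, and correlations might cancel the variability of the spikes themselves. This removes exactly one logarithm.

**Result 3.** *Fix $T$. There are constants $c_T,C_T>0$ such that, for all large $n$, every population of range $T$ with step gains and $\sigma_\eta=0$ satisfies*

$$c_T\frac{\log n}{n}\le\ell^*\le C_T\frac{\log n}{n}. \tag{7}$$

The case $T=0$ has a matrix form. Let $\epsilon_n$ be the largest number such that $\arcsin[\mathbf M]\succeq(1+\epsilon_n)\mathbf M$ for every $n\times n$ correlation matrix $\mathbf M$, with the arcsine taken entrywise. Nesterov's $\pi/2$ theorem rests on $\epsilon_n\ge0$ [8]. Briët, de Oliveira Filho and Vallentin [9] found the best constant for a given *rank*, which gives $\epsilon_n\ge(1+o(1))/(2n)$. For a given *size*, we obtain (Sec. 4.6)

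$$\epsilon_n=\Theta(\log n/n). \tag{8}$$

This does not improve the best approximation ratio for the associated Grothendieck problem, where the rank can be reduced before rounding [10].

### 2.6 Well-spread thresholds restore the optimality of differential correlations

The restriction on the range cannot be dropped, as two elementary facts show.

**Result 4.** *(a) For fixed $\sigma_\eta>0$, every population has $\ell^*\ge(8-o(1))\sigma_\eta^2\log n/n$. Differential correlations attain this for step gains with the $t_i$ evenly spaced in $[-\sqrt{2\log n},\sqrt{2\log n}]$.*

*(b) For step gains and $\sigma_\eta=0$, the minimum loss over both thresholds and covariances is attained by differential correlations, for every $n$. It is asymptotic to $\sqrt3\pi/(2n^2)$.*

Results 1 and 4(a) locate a transition at $T=\sqrt{2\log n}$, where the best achievable loss falls from order $\log^2n/n$ to order $\log n/n$. Part (b) confirms, at a single stimulus, the expectation in [1] about optimal thresholds.

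## 3 Discussion

Our results show how far the linear theory of [1] extends to saturating neurons. First, differential correlations remain optimal when thresholds are suitably placed far into the tails of the input distribution. Second, when the range is bounded, other correlations recover nearly all the information, but cannot reach the linear rate $1/n$. Third, with output noise, the single-cell signal-to-noise ratios at the optimum are asymptotically rigid, in contrast to the continuous family of optima for linear gains.

These conclusions are asymptotic, and concern linear readouts of a layer with Gaussian input at one stimulus. The variances are free, as in the optimization in [1], so the optimal codes need not be Poisson-like. Populations containing cells with arbitrarily small slopes, such as the von Mises populations in [1], need not have bounded range. Our results therefore do not contradict those simulations. We have not found the constant in Eq. (7), or a matching upper bound for logistic gains.

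## 4 Methods

The proofs are arranged as follows.

- Sec. 4.1: we write the loss as a regression error.
- Sec. 4.2: we construct the covariances for Results 1 and 3.
- Sec. 4.3: we derive an inequality for analytic functions.
- Sec. 4.4: we prove the lower bounds in Result 1, and Result 2.
- Sec. 4.5: we prove the lower bound in Result 3.
- Sec. 4.6: we prove Eq. (8) and Result 4.

Throughout, $L=\log n$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Psi=\Phi-\frac12$. The unit step is $\Theta$, and $S=\{x\in\mathbb C:|\arg x|<\pi/4\}$. Positive constants $c,C$ may change from line to line.

### 4.1 The loss as a regression error

The definition of $I_x$ gives $\boldsymbol\Sigma_\xi\succeq\mathbf f'\mathbf f'^{\,T}/I_x$. We can therefore write $\boldsymbol\xi=\mathbf f'Z/\sqrt{I_x}+\boldsymbol\xi_\perp$, with $Z$ standard normal and $\boldsymbol\xi_\perp$ an independent Gaussian vector. Setting $N_i=\sqrt{I_x}(\mathbf W\boldsymbol\xi_\perp)_i/h_i'$,

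$$y_i=G_i(Z+N_i)+\eta_i. \tag{9}$$

Our lower bounds use only that $\mathbf N$ is centered, Gaussian and independent of $Z$. This is why they allow arbitrary $\mathbf W$ and additional Gaussian input noise.

Replacing $y_i$ by $1-y_i$ when $h_i'<0$, we may take $G_i$ to be the distribution function of a random variable $\tau_i$. At range $T$ we have $|\tau_i|\le T$.

To first order, a change $ds$ shifts the mean of $Z$ by $\sqrt{I_x}\,ds$. Hence $\partial_s\mathbb E\mathbf y=\sqrt{I_x}\,\mathrm{Cov}(\mathbf y,Z)$, and $I_y/I_x$ is the largest squared correlation between $Z$ and a linear readout. Equivalently,

$$\ell=\min_{a_0,\mathbf a}\mathbb E(a_0+\mathbf a\cdot\mathbf y-Z)^2. \tag{10}$$

Let $\sigma_i^2=\mathrm{Var}\,N_i$. For the optimal readout, conditioning on $Z$ gives

$$\ell\ge\mathbb E(H(Z)-Z)^2+\sigma_\eta^2\sum_{i=1}^na_i^2,\qquad H(z)=a_0+\sum_{i=1}^na_i\,\mathbb E\,\Phi\Big(\frac{z-\tau_i}{\sigma_i}\Big), \tag{11}$$

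where the last expectation means $G_i(z)$ if $\sigma_i=0$. For differential correlations $\mathbf N=0$, so $H$ is constant beyond $T$ and $\ell\ge\mathbb P(Z>T)\,\mathrm{Var}(Z\mid Z>T)$.

We will also need $\Psi$ at complex arguments. If $\mathrm{Re}\,w\ge0$, then $|1-\Phi(w)|=|\int_0^\infty\phi(w+r)\,dr|\le\frac12e^{-\mathrm{Re}(w^2)/2}$. Since $\Psi$ is odd,

$$|\Psi(w)|\le\max\{1,e^{-\mathrm{Re}(w^2)/2}\}\qquad(w\in\mathbb C). \tag{12}$$

In particular, $|\Psi|\le1$ on $S$.

### 4.2 Constructing the covariances

We combine three classical tools: the Riesz–Boas interpolation formula [11], antithetic pairs [12], and Maurey's sampling argument (see [13]). Noise-cancelling pairs of neurons also appear in [14].

#### 4.2.1 A straight line from sigmoids

Let $K\ge1$ and $0<v<\pi/4$. Put $u_j=(2j+1)\pi/(2K)$ and $\lambda_j=\sinh u_j$. We claim that for real $x$,

$$\sqrt{2\pi}\,K\sum_{j\ge0}(-1)^jp_j\Psi(\lambda_jx)=x+R(x),\qquad|R(x)|\le\frac{\sqrt{2\pi}\,e^{(x\sin v)^2/2}}{v\sinh Kv}. \tag{13}$$

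To see this, let $\psi(u)=\Psi(x\sinh u)$. On the strip $|\mathrm{Im}\,u|\le v$ we have $\mathrm{Re}(\sinh^2u)\ge-\sin^2v$, so $|\psi|\le e^{(x\sin v)^2/2}$ by Eq. (12).

Integrate $\psi(u)/(u^2\cos Ku)$ around the strip, closing the contour at $\mathrm{Re}\,u=\pm k\pi/K$ with $k\to\infty$. The residue at 0 is $x/\sqrt{2\pi}$. The residues at $\pm u_j$ sum to $-K(-1)^jp_j\psi(u_j)$. On each horizontal side, $|\cos Ku|\ge\sinh Kv$ and $\int|u|^{-2}|du|=\pi/v$. This proves Eq. (13).

#### 4.2.2 Pairs with opposite noise

Form $m=\lfloor n/2\rfloor$ pairs, giving any leftover cell $N_i=a_i=0$. Draw independent labels $J_1,\dots,J_m$ from a distribution $(q_j)$. The labels are part of the design and do not vary across trials. With independent standard normal $V_k$, set

$$N_{2k-1}=-N_{2k}=\frac{V_k}{\lambda_{J_k}},\qquad a_{2k-1}=a_{2k}=\frac{\sqrt{2\pi}K}{2m}(-1)^{J_k}\frac{p_{J_k}}{q_{J_k}}.$$

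Because $\mathbf W$ has rank $n$, some Gaussian $\boldsymbol\xi_\perp$ produces this $\mathbf N$. The input information is then at most $I_x$, and the readout $(\mathbf W\mathbf x)_1/h_1'+(\mathbf W\mathbf x)_2/h_2'$ attains $I_x$. So every choice of labels is admissible.

Estimate $Z$ by

$$\hat Z=\frac1{2m}\sum_{i\le2m}\mathbb E\tau_i+\sum_{k\le m}a_{2k}(y_{2k-1}+y_{2k}-1).$$

Condition on $Z$, and average over both the noise and the labels. By Eq. (13), the bias is $(2m)^{-1}\sum_i\mathbb E_{\tau_i}R(Z-\tau_i)$. Since $\sin^2v<\frac12$, its mean square is at most $C_ve^{C_vT^2-2Kv}$.

The $m$ summands are conditionally independent. Apart from output noise, $y_{2k-1}+y_{2k}-1$ lies in $[-1,1]$, and it vanishes unless $|V_k|\le\lambda_{J_k}(|Z|+T)$. Given $J_k=j$, that event has probability at most $\min\{1,C(1+T)u_j\}$. Some choice of labels does at least as well as the average, so

$$\ell^*\le C_ve^{C_vT^2-2Kv}+\frac{\pi K^2}{m}\sum_j\frac{p_j^2}{q_j}\Big[\sigma_\eta^2+\min\{1,C(1+T)u_j\}\Big]. \tag{14}$$

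Take $K=2(1+\delta)L/\pi$ with $\delta>0$, and choose $v$ with $4(1+\delta)v>\pi$. For $T=o(\sqrt L)$, the first term is $o(1/n)$.

For Result 1, take $q_j=p_j$. The sum tends to $\sigma_\eta^2$ by dominated convergence, and letting $\delta\to0$ gives the upper bound in Eq. (5).

For Result 3, take $q_j\propto(2j+1)^{-3/2}$. With $\sigma_\eta=0$ the sum is at most $C(1+T)K^{-1}\sum_j(2j+1)^{-3/2}$, which gives the upper bound in Eq. (7).

### 4.3 Small errors persist along a sector

Both lower bounds use a harmonic measure estimate. For a function $w$ on $(0,r]$, write

$$\langle w\rangle_r=\int_0^1w\big(r(1-y^2)^{1/4}\big)\,dy,\qquad\text{so that}\quad\langle x^2\rangle_r=\frac{\pi r^2}{4}.$$

If $\beta$ is analytic on $S$ and $|\beta|\le1$, then for $0<r<X$,

$$\log|\beta(X)|\le\frac{2r^2\sqrt{X^4-r^4}}{\pi X^4}\,\langle\log|\beta|\rangle_r. \tag{15}$$

Indeed, $\beta((p^2+r^4)^{1/4})$ is analytic and bounded by 1 on $\mathrm{Re}\,p>0$. Its log modulus is at most the Poisson integral of its nonpositive boundary values. Evaluate at $p=\sqrt{X^4-r^4}$, and keep only the boundary points $\mathrm ir^2y$ with $|y|<1$. There the Poisson kernel is at least $p/(\pi X^4)$, which gives Eq. (15).

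We also have, for $w\ge0$,

$$\langle\log w\rangle_r\le\log\Big(\frac Cr\int_0^rw(x)\,dx\Big). \tag{16}$$

For this, put $x(y)=r(1-y^2)^{1/4}$, apply Jensen's inequality to $w(x(y))|x'(y)|$, and use $\int_0^1\log|x'(y)|\,dy=\log r+O(1)$.

### 4.4 Optimal codes with output noise

#### 4.4.1 The lower bound

Let $T\le(\kappa+o(1))\sqrt{2L}$ with $0\le\kappa<1$. Consider any sequence of covariances along which $n\ell/(\sigma_\eta^2L^2)\to A^2<\infty$, with $A\geq 0$. We must show that

$$A\ge\sqrt{2\pi}\,\omega_0,\qquad\omega_0=\frac2\pi(1-\kappa)^{3/2}.$$

Equation (11) and Cauchy–Schwarz give $\sum_{i\ge1}|a_i|\le(A+o(1))L$. The optimal readout has mean zero, so $|a_0|$ obeys the same bound. By Eq. (12), the function

$$B(x)=H(T+x)-T-x$$

extends analytically from $x>0$ to $S$, where $|B(x)|\le C|L+x|$.

Set $\beta(x)=B(x)/(C(L+x))$, and choose $r$ so that $\langle x^2\rangle_r=(1-\kappa)^2L$. Then

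$$\langle(T+x)^2\rangle_r\le(\sqrt2\kappa+1-\kappa)^2L+o(L)\le(1+\kappa)L+o(L),$$

where the second step uses convexity of the square. By Eq. (11), the integral of $w=|\beta|^2e^{-(T+x)^2/2}$ over $(0,r]$ is at most $C\ell\le e^{-L+o(L)}$. Equation (16) therefore gives $\langle\log|\beta|\rangle_r\le-(1-\kappa)L/4+o(L)$. Applying Eq. (15) at the point $LX$, for fixed $X>0$,

$$\limsup_{n}\frac{|B(LX)|}{L}\le C(1+X)\,e^{-\omega_0^2/(2X^2)}. \tag{17}$$

Next we identify the limit of $B(LX)/L$. Define signed measures on the compact interval $[0,\infty]$ by

$$\mu_n=\frac1L\sum_{i=1}^na_i\,\delta_{L/\sigma_i}.$$

Pass to a subsequence along which $a_0/L$ converges and $\mu_n\to\mu$ weakly. The total variation satisfies $\|\mu\|\le A$.

For $d\ge0$ we have $|\Phi(\lambda(X+d))-\Phi(\lambda X)|\le d/X$, uniformly in $\lambda$. The shifts $d=(T-\tau_i)/L$ thus disappear in the limit, and

$$\frac{B(LX)}L\to\text{const}+\int_{[0,\infty)}\Psi(\lambda X)\,d\mu(\lambda)-X.$$

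Any mass at $\infty$ has been absorbed into the constant. At $X=(2k)^{-1/2}$, for $k=1,2,\dots$,

$$\Psi(\lambda X)=\frac1\pi\int_0^\infty\frac{\sin\lambda\omega}{\omega}e^{-k\omega^2}d\omega,\qquad X=\frac1\pi\int_0^\infty\sqrt{2\pi}\,e^{-k\omega^2}d\omega.$$

Let $\hat\mu(\omega)=\int_{[0,\infty)}\sin(\lambda\omega)\,d\mu(\lambda)$, which is bounded and continuous. Subtracting the limits at $k$ and $k+1$ removes the constant and makes the double integral absolutely convergent. Equation (17) then gives

$$\int_0^\infty\big[\hat\mu(\omega)-\sqrt{2\pi}\,\omega\big]\frac{1-e^{-\omega^2}}{\omega}\,e^{-k\omega^2}d\omega=O(e^{-k\omega_0^2}).$$

The part with $\omega>\omega_0$ obeys the same bound, so it can be dropped.

The theorem on bounded moments [15] says that a continuous function $w$ on $[0,b]$ vanishes if $\int_0^be^{ku}w(u)\,du$ is bounded over $k=1,2,\dots$. Applying it with $u=\omega_0^2-\omega^2$ yields

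$$\hat\mu(\omega)=\sqrt{2\pi}\,\omega\qquad(0\le\omega\le\omega_0). \tag{18}$$

Hence $\sqrt{2\pi}\,\omega_0=\hat\mu(\omega_0)\le\|\mu\|\le A$, which completes Result 1.

#### 4.4.2 The case of equality

Now let $\kappa=0$ and $A=\sqrt{8/\pi}=\sqrt{2\pi}\,\omega_0$. Starting from any subsequence, pass to a further one as above, along which also $L^{-1}\sum_i|a_i|\delta_{L/\sigma_i}\to\bar\mu$. Then $|\mu|\le\bar\mu$, and

$$A=\hat\mu(\omega_0)\le\int_{[0,\infty)}|\sin\lambda\omega_0|\,d|\mu|\le\|\bar\mu\|\le A.$$

So $\bar\mu=|\mu|$, and this measure is carried by the points $\Lambda_j=(2j+1)\pi^2/4$ where $|\sin\lambda\omega_0|=1$. The functions $\sin\Lambda_j\omega$ are orthogonal on $[0,\omega_0]$, so Eq. (18) determines the masses:

$$\mu(\{\Lambda_j\})=\frac2{\omega_0}\int_0^{\omega_0}\sqrt{2\pi}\,\omega\sin(\Lambda_j\omega)\,d\omega=(-1)^jAp_j.$$

It remains to convert weights into numbers of cells. We have $\sum|a_i|=(A+o(1))L$ and $\sum a_i^2\le(A^2+o(1))L^2/n$. Expanding the square gives $\sum(|a_i|/L-A/n)^2=o(1/n)$, and so $\sum\big||a_i|/L-A/n\big|\to0$. Therefore

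$$\frac1n\sum_i\delta_{L/\sigma_i}\to\sum_jp_j\delta_{\Lambda_j}.$$

The limit does not depend on the subsequence. Since $I_i/I_x=1/(1+\sigma_i^2)$, Result 2 follows.

#### 4.4.3 Logistic gains

Suppose $G_i(z)=(1+e^{-(z-t_i)/w_i})^{-1}$, with $|t_i|\le T-1$ and $0<w_i\le w$ for fixed $T$ and $w$. Section 4.4.1 used exact saturation in two places.

One was to discard the shifts $(T-\tau_i)/L$. These still tend to zero in probability, uniformly in $i$, which suffices.

The other was to bound $\int\Phi((z-\tau)/\sigma_i)G_i'(\tau)\,d\tau$ for $z\in T+S$. The part with $\tau<T$ is bounded as before. For the rest, note that $G_i'$ is analytic on $T+\overline S$, with $|G_i'(T+x)|\le Ce^{-c|x|}$. Deform $[T,\infty)$ into the segment from $T$ to $z$, followed by the ray $z+[0,\infty)$. Along this path $z-\tau$ is either real or in $S$, so $|\Phi|\le3/2$ and the integral is bounded. If $\sigma_i=0$, we use that $G_i$ itself is bounded on $T+S$. The remaining steps are unchanged.

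### 4.5 Step gains without output noise

Here no bound on the weights is available. Instead, we show that the variability of the spikes controls the growth of the mean readout in a sector. We take $T\ge1$, and all constants depend only on $T$.

#### 4.5.1 Variability that correlations cannot cancel

Write $Z=Z'+Z''$, with independent Gaussian terms of variance $\frac12$. Then $N_i+Z''=V_i/\lambda_i$, where the $V_i$ are jointly Gaussian with unit variance and $0<\lambda_i\le\sqrt2$. (These $V_i$ and $\lambda_i$ are unrelated to those of Sec. 4.2.)

Given $Z'=z$, the error in Eq. (10) is a function of $(\mathbf N,Z'')$. Taking its even part cannot increase its mean square. That even part is

$$\tilde a_0+\sum_ia_i\chi_i(z,V_i)-z,\qquad\chi_i(z,b)=\tfrac12\,\mathrm{sign}(z-t_i)\,\mathbf 1\{|b|<\lambda_i|z-t_i|\},$$

with $\tilde a_0=a_0+\frac12\sum_{i\ge1}a_i$. Its mean is $\tilde H(z)-z$, where

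$$\tilde H(z)=\tilde a_0+\sum_ia_i\Psi(\lambda_i(z-t_i)).$$

To bound its variance we use Vybíral's inequality [16]: every $n\times n$ correlation matrix satisfies $\sum_{ij}c_ic_jM_{ij}^2\ge(\sum_ic_i)^2/n$ for all real $c_i$. Expand the even function $a_i\chi_i(z,\cdot)$ in orthonormal Hermite polynomials, with coefficient $c_{ik}$ in degree $2k$. Let $\rho_{ij}=\mathbb EV_iV_j$. Each $(\rho_{ij}^k)$ is a correlation matrix by Schur's theorem, so

$$\mathrm{Var}\sum_ia_i\chi_i(z,V_i)=\sum_{k\ge1}\sum_{ij}c_{ik}c_{jk}\rho_{ij}^{2k}\ge\frac1n\sum_{k\ge1}\Big(\sum_ic_{ik}\Big)^2=\frac1n\mathrm{Var}\,\chi(z,V).$$

Here $\chi=\sum_ia_i\chi_i$, and $V$ is a single standard normal. The correlations have now dropped out:

$$\sqrt\pi\,\ell\ge\int\Big[(\tilde H(z)-z)^2+\frac1n\mathrm{Var}\,\chi(z,V)\Big]e^{-z^2}dz. \tag{19}$$

The function $\chi(z,b)$ vanishes for $|b|>b_z=\sqrt2(|z|+T)$. By Cauchy–Schwarz,

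$$\mathrm{Var}\,\chi(z,V)\ge\mathbb P(|V|>b_z)\,\mathbb E\chi(z,V)^2\ge ce^{-Cz^2}\int_0^\infty\chi(z,b)^2db.$$

Put $\alpha=\frac12+\mathrm i\omega$ for real $\omega$. The Mellin transform $\int_0^\infty\chi(z,b)b^{\alpha-1}db$ equals $D_\omega(z)/(2\alpha)$, where

$$D_\omega(z)=\sum_ia_i\lambda_i^\alpha\,\mathrm{sign}(z-t_i)|z-t_i|^\alpha.$$

Plancherel's theorem and Eq. (19) give, for a suitable $C_0$,

$$\int_{\mathbb R}\frac{Q(\omega)^2}{|\alpha|^2}\,d\omega\le Cn\ell,\qquad Q(\omega)^2:=\int_{\mathbb R}|D_\omega(z)|^2e^{-C_0z^2}dz. \tag{20}$$

#### 4.5.2 Extrapolating beyond the thresholds

Define $F_\omega(\nu)=\sum_ia_i\lambda_i^\alpha(1-t_i\nu)^\alpha$, which is analytic for $|\nu|<1/T$. For real $|z|>T$ we have $|F_\omega(1/z)|=|z|^{-1/2}|D_\omega(z)|$. We claim that, with $\nu_0=1/(8T)$,

$$|F_\omega(\nu)|\le CQ(\omega)\exp\big(C|\omega|^{4/5}+C_1|\omega||\nu|\big)\qquad(|\nu|\le\nu_0). \tag{21}$$

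We first prove a crude bound. For $|t|\le T$, the function $(1-t/z)^\alpha(1-4T^2/z^2)^{-\alpha/2}$ is analytic off $[-2T,2T]$ and equals 1 at infinity. Its jump across that interval, upper value minus lower, is

$$-2\mathrm i\sin(\pi\alpha/2)\,\mathrm{sign}(z-t)\,|z-t|^\alpha(4T^2-z^2)^{-\alpha/2}.$$

Apply Cauchy's formula at $1/\nu$ and sum over cells:

$$(1-4T^2\nu^2)^{-\alpha/2}F_\omega(\nu)=F_\omega(0)+\frac{\sin(\pi\alpha/2)}\pi\int_{-2T}^{2T}\frac{\nu\,D_\omega(z)\,(4T^2-z^2)^{-\alpha/2}}{1-\nu z}\,dz.$$

For $|\nu|\le2\nu_0$, the last term is at most $Ce^{C|\omega|}Q$ in modulus, because $(4T^2-z^2)^{-1/4}$ is square integrable. The prefactor on the left and its reciprocal are at most $Ce^{C|\omega|}$. Some $z\in[4T,5T]$ has $|D_\omega(z)|\le CQ$, and taking $\nu=1/z$ bounds $F_\omega(0)$. It follows that $|F_\omega|\le Ce^{C|\omega|}Q$ throughout $|\nu|\le2\nu_0$.

By Cauchy's estimates, the Taylor polynomial $P$ of $F_\omega$ of degree $d=\lceil C(1+|\omega|)\rceil$ satisfies $|F_\omega-P|\le Q$ on $|\nu|\le\nu_0$. We sharpen the bound using two standard facts about polynomials of degree at most $d$ [17].

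- **Remez.** If $|P|\le1$ on $[-1,1]$ outside a set of measure $\epsilon\le1$, then $|P|\le e^{5d\sqrt\epsilon}$ on $[-1,1]$. For complex coefficients, apply this to $\mathrm{Re}(e^{\mathrm i\theta}P)$.
- **Bernstein.** If $|P|\le1$ on $[-1,1]$, then $|P(w)|\le(|w|+\sqrt{1+|w|^2})^d\le e^{d|w|}$ for all complex $w$.

Let $U=d^{2/5}$, enlarging the constant in $d$ so that $U\ge3/\nu_0$. The definition of $Q$ gives

$$\int_{1/U\le|\nu|\le\nu_0}|F_\omega(\nu)|^2d\nu\le e^{C_0U^2}Q^2,$$

where the integral is over real $\nu$. By Markov's inequality, $|P|\le e^{CU^2}Q$ on $[-\nu_0,\nu_0]$ outside a set of measure $3/U$. Remez's inequality bounds $|P|$ on the whole interval by $e^{CU^2+Cd/\sqrt U}Q\le e^{Cd^{4/5}}Q$. Bernstein's inequality then gives Eq. (21).

#### 4.5.3 Growth of the mean readout

Mellin inversion gives, for $w\in S$,

$$\Psi(w)=\int_{\mathbb R}m(\omega)w^\alpha d\omega,\qquad m(\omega)=\frac{2^{-\alpha/2}\,\Gamma(\frac{1-\alpha}2)}{4\pi^{3/2}\alpha}.$$

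By Stirling's formula, $|m(\omega)|\le Ce^{-\pi|\omega|/4}/|\alpha|$. Let $z_0=\max\{8T,5C_1\}$, and take $z=z_0+x$ with $x\in S$. Then

$$\tilde H(z)-\tilde a_0=\int_{\mathbb R}m(\omega)\,z^\alpha F_\omega(1/z)\,d\omega.$$

By Eq. (21), the integrand is at most $C|z|^{1/2}(Q/|\alpha|)\exp(C|\omega|^{4/5}-\delta|\omega|)$, where $\delta=\pi/4-|\arg z|-C_1/|z|$. Define $\gamma(x)=(\mathrm{Re}\,x-|\mathrm{Im}\,x|)/|x|\in(0,1]$, which is comparable to $\pi/4-|\arg x|$. Bounding an angle below by its sine,

$$\delta\ge\frac{(\gamma(x)|x|+z_0)/\sqrt2-C_1}{|z|}\ge\frac{\gamma(x)}2.$$

Cauchy–Schwarz and Eq. (20) now give

$$|\tilde H(z_0+x)-\tilde a_0|\le\sqrt{n\ell\,(1+|x|)}\;e^{C\gamma(x)^{-4}}\qquad(x\in S). \tag{22}$$

Since $\ell\le1$, Eq. (19) supplies a point in $(z_0,z_0+1)$ where $|\tilde H|\le C$. Hence also $|\tilde a_0|\le C(1+\sqrt{n\ell})$.

#### 4.5.4 Completing the lower bound

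Suppose that $n\ell=o(L)$ along some sequence of populations and covariances. Fix $\epsilon>0$, and put

$$B(x)=\frac{\tilde H(z_0+\epsilon Lx)-z_0-\epsilon Lx}{\epsilon L}.$$

By Eq. (22), $|B(x)+x|\le o(1)(1+|x|)e^{C\gamma(x)^{-4}}$ uniformly on $S$. In particular, $B(\frac12)\to-\frac12$.

To control the growth near the edges of $S$, we compose with $\varphi(X)=X/(1+X^{1/4})$. If $\theta=\arg X\in[0,\pi/4)$, then

$$c\,\theta\min\{1,|X|^{1/4}\}\le\arg(1+X^{1/4})\le\theta/4.$$

By this and conjugate symmetry, $\varphi$ maps $S$ into itself, and $\gamma(\varphi(X))\ge c\min\{1,|X|^{1/4}\}$. Thus $\gamma(\varphi(X))^{-4}\le C(1+\mathrm{Re}(1/X))$. Also $|\varphi(X)|\le|X|$ and $\varphi(1)=\frac12$. Consequently there are constants $c_2,C_2,c_3>0$, independent of $\epsilon$, such that

$$\beta(X)=\frac{c_2\,e^{-C_2/X}}{1+X}\,B(\varphi(X))$$

satisfies $|\beta|\le1$ on $S$ and $|\beta(1)|\ge c_3$ for all large $n$.

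Take $r=1/(2\epsilon\sqrt L)$. For large $n$ and $0<X\le r$, the point $z=z_0+\epsilon L\varphi(X)$ is at most $z_0+\sqrt L/2$, and $dz/dX\ge1$. Equation (19) gives

$$\int_0^r|\beta(X)|^2dX\le C\ell\,e^{(z_0+\sqrt L/2)^2}\le e^{-3L/4+o(L)}.$$

Equations (15) and (16), with $X=1$, then imply

$$\log c_3\le-\frac{3}{16\pi\epsilon^2}+o(1).$$

This is false for small $\epsilon$, which completes Result 3.

### 4.6 The arcsine inequality and well-spread thresholds

**Equation (8).** Let $\mathbf X$ be centered Gaussian with covariance equal to the correlation matrix $\mathbf M$, and let $Y=\sqrt{\pi/2}\sum_ia_i\,\mathrm{sign}X_i$. For any standard normal $Z$ jointly Gaussian with $\mathbf X$,

$$\mathbb EY^2=\mathbf a^T\arcsin[\mathbf M]\,\mathbf a,\qquad\mathbb E[YZ]=\mathbb E[(\mathbf a\cdot\mathbf X)Z].$$

For the lower bound, continuity and scaling let us assume that all $r_i=(\mathbf M\mathbf a)_i$ are nonzero and that $\mathbf a^T\mathbf M\mathbf a=1$. Take $Z=\mathbf a\cdot\mathbf X$. Then $X_i=r_i(Z+N_i)$, with $\mathbf N$ Gaussian and independent of $Z$, so $Y$ is an affine readout of the $\Theta(Z+N_i)$. By Sec. 4.5,

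$$\mathbf a^T\arcsin[\mathbf M]\,\mathbf a-1=\mathbb E(Y-Z)^2\ge cL/n.$$

For the upper bound, let $X_i$ be the standardized $Z+N_i$ from Sec. 4.2, with step gains and all $t_i=0$. Every $\mathbf a$ satisfies $(\mathbb E[YZ])^2\le\mathbf a^T\mathbf M\mathbf a\le\mathbb EY^2/(1+\epsilon_n)$. Hence $1-\ell\le1/(1+\epsilon_n)$, and $\epsilon_n=O(L/n)$.

**Result 4(a).** The function $H$ in Eq. (11) takes values in an interval of length $2r=\sum_{i\ge1}|a_i|$. Therefore

$$\ell\ge\mathbb E(Z-r)_+^2+4\sigma_\eta^2r^2/n.$$

If $\ell=O(L/n)$, the first term forces $r\ge(1-o(1))\sqrt{2L}$, and the second then gives the lower bound.

Conversely, divide $[-\sqrt{2L},\sqrt{2L}]$ into $n$ equal intervals and put a threshold at each midpoint. Take $\mathbf N=0$, $a_0=-\sqrt{2L}$ and $a_i=2\sqrt{2L}/n$. Output noise contributes $8\sigma_\eta^2L/n$ to Eq. (10). Rounding contributes $O(L/n^2)$, and clipping contributes $O(1/n)$.

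**Result 4(b).** Given $\mathbf N$, any readout is a function of $Z$ with at most $n+1$ values. Its mean squared error is therefore at least that of the best $(n+1)$-level quantizer of a standard normal. That quantizer is a staircase with $n$ steps, so it is realized with $\mathbf N=0$. Its error is asymptotic to $\sqrt3\pi/(2n^2)$ [18].
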